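\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\samp}{\boldsymbol{\Omega}_n}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ndeg}{\operatorname{ndeg}}
\newcommand{\dd}{\mathrm{d}}

\title{Tangent Bundle Neural Networks:\\ a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Battiloro, Wang, Riess, Di Lorenzo and Ribeiro that sheaf networks built from a point cloud converge to tangent bundle neural networks. The original proof invokes spectral convergence of the Sheaf Laplacian. The present one cites no convergence theorem for Laplacians and starts from Bernstein's inequality and Taylor's formula. Its main step is a matrix identity which turns the difference of a vector field across an edge, taken in estimated and aligned frames, into an explicit smooth function of the two endpoints. The convergence obtained is almost sure, and neither bandlimitedness assumption of the original theorem is needed.
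\end{abstract}

\section{Introduction}

Convolutional architectures on manifolds are implemented on finite samples, so one needs to know that the implemented network approaches the continuous one as the sample grows. For vector fields the question has an extra difficulty: the tangent spaces, and the maps that compare them, must be estimated from the same sample. Battiloro et al.\ \cite{tnn} introduced Tangent Bundle Neural Networks (TNNs), discretized them on a cellular sheaf obtained by local PCA and alignment, and stated a convergence theorem \cite[Theorem 1]{tnn}. This paper proves that theorem directly, including the estimation steps.

\medskip\noindent\textbf{Related Works.}
The sheaf is the Vector Diffusion Maps construction of Singer and Wu, who proved pointwise \cite{vdm} and then spectral \cite{spec} convergence of its Laplacian. The proof in \cite{tnn} imports the spectral theorem and compares the two networks eigenvector by eigenvector. The journal version \cite{journal} follows the same route with lowpass filters. Tandon et al.\ \cite{hilb} prove convergence of networks on Hilbert bundles. Their sheaf is built from geodesic distances and exact parallel transport, so it does not involve the estimation steps.

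Several ideas below are borrowed. Bounding the error of a Lipschitz filter by the error of the Laplacian on an eigenvector is the transferability inequality of Levie et al.\ \cite[Section 3]{levie}. Extending such a bound by density is standard in the theory of strong resolvent convergence \cite{kato}. Lemma \ref{lem:avg} is the usual bias and variance estimate for kernel averages \cite{cl,vdm}. Lemma \ref{lem:pca} is a coarse form of the local PCA analysis of \cite{vdm}, proved by a residual argument of Davis--Kahan type \cite{dk}. The algebra of two nearby projections is classical \cite{kato,dk}, and ambient projections are used to discretize vector Laplacians in \cite{harlim}. We prove what we need of these results.

\medskip\noindent\textbf{Contributions.}
The step that is new, to our knowledge, is the edge formula of Lemma \ref{lem:edge}. It replaces the comparison of the alignment matrices with parallel transport, and it shows that a tangent space error of smaller order than the graph radius is harmless. After it, a single averaging lemma suffices for the frames, the degrees and the Laplacian. No eigenvector of the Sheaf Laplacian is ever compared with an eigenvector field, so spectral gaps and multiplicities play no role. The formulas of \cite{tnn} need a correction of scale and an interpretation of the non-linearity. Both are spelled out after Theorem \ref{thm:main}.

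\medskip\noindent\textbf{Paper Outline.}
Section 2 lists the background facts and Section 3 recalls TNNs. Section 4 describes the discretization and states the results, and Section 5 concludes. The proof occupies Appendices A.1 and A.2. Appendix A.3 concerns only the interpretation of the original statement.

\section{Preliminary Definitions}

\noindent\textbf{Manifolds and Tangent Bundles.}
Let $\M\subset\R^p$ be a compact smooth submanifold of dimension $d\ge1$ and volume $V$, with uniform probability measure $\mu$. It has no boundary, as is implicit in \cite{tnn}, where no boundary conditions are imposed. We regard $\T_x\M$ as a subspace of $\R^p$ and write $P_x$ for the orthogonal projection onto it. We use the following textbook facts \cite{lee}. The covariant derivative along a curve is the ordinary derivative followed by $P_x$. Sufficiently close points $x,y$ satisfy $y=\exp_xv$ with $|v|\le2|y-x|$. Uniformly in $x$, for small $v\in\T_x\M$ and $y=\exp_xv$,
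\begin{equation}\label{eq:normal}
y-x=v+\tfrac12\II_x(v,v)+O(|v|^3),\qquad |y-x|=|v|+O(|v|^3),\qquad V\dd\mu(y)=\big(1+O(|v|^2)\big)\dd v,
\end{equation}
where the second fundamental form $\II_x$ is bilinear with values normal to $\T_x\M$.

\medskip\noindent\textbf{Signals and Connection Laplacian.}
A signal is a Borel tangent vector field $\F$ with $\|\F\|^2=\int|\F|^2\dd\mu<\infty$. The Connection Laplacian is $\Delta=\operatorname{tr}\nabla^2$. The space of signals has an orthonormal basis of smooth fields $\phi_k$ with $\Delta\phi_k=-\lambda_k\phi_k$ and $\lambda_k\ge0$ \cite{bgv}.

\medskip\noindent\textbf{Bernstein's Inequality.}
If $Y_j$ are independent and centered, with $|Y_j|\le b$ and $\sum_j\mathbb{E}Y_j^2\le v$, then $\mathbb{P}(|\sum_jY_j|>t)\le2\exp\big(-t^2/(2v+2bt/3)\big)$ \cite{blm}.

\section{Tangent Bundle Filters and Neural Networks}

\begin{definition}[Filter]
The filter with bounded frequency response $\hat h:[0,\infty)\to\R$ is
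\[
\hat h(-\Delta)\F=\sum_k\hat h(\lambda_k)\langle\F,\phi_k\rangle\phi_k .
\]
\end{definition}

The filters $\int_0^\infty\tilde h(t)e^{t\Delta}\dd t$ of \cite{tnn} are those for which $\hat h$ is the Laplace transform of $\tilde h$. A Lipschitz response given on $(0,\infty)$ is extended to $0$ by continuity.

\begin{definition}[Non-Linearity]
A Lipschitz map $\tilde\sigma:\R^p\to\R^p$ acts on signals by $\sigma(\F)(x)=P_x\tilde\sigma(\F(x))$. It is differential-preserving if it maps every $\T_x\M$ into itself, in which case $P_x$ can be omitted.
\end{definition}

A Lipschitz law given only on the union of the tangent spaces extends to a Lipschitz map of $\R^p$, so it is included. Given a finite family of responses $\mathcal H=\{\hat h_l^{u,q}\}$ and inputs $\F=(\F_0^q)_q$, a TNN with $L$ layers computes
\begin{equation}\label{eq:tnn}
\F_{l+1}^u=\sigma\Big(\sum_q\hat h_l^{u,q}(-\Delta)\F_l^q\Big),\qquad l=0,\dots,L-1.
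\end{equation}
Its outputs are denoted $\boldsymbol\Psi_u(\mathcal H,\Delta,\F)=\F_L^u$.

\section{Discretization in Space}

Let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$. The sheaf is built on the first $n$ points, using a graph radius $r=r_n$ and a PCA radius $\rho=\rho_n$. A \emph{kernel} is a function $K\ge0$ that is Lipschitz on $[0,1]$ and zero on $(1,\infty)$, with $\int_{\R^d}K(|z|)\dd z=1$. This normalization affects neither the frames nor the matrix $\mathbf D^{-1}\mathbf S$ below. By symmetry, for some $\kappa=\kappa(K)>0$,
\begin{equation}\label{eq:moments}
\int_{\R^d}K(|z|)\,zz^T\dd z=2\kappa I .
\end{equation}

\noindent\textbf{Frames.}
Fix a kernel $K_0$. The columns of $\bO_i\in\R^{p\times\hat d}$ are $\hat d$ leading orthonormal eigenvectors of
\[
C_i=\sum_{j\ne i}K_0\big(|x_j-x_i|/\rho\big)(x_j-x_i)(x_j-x_i)^T .
\]
Either $\hat d=d$ is known, or it is estimated as in \cite{vdm}: it is the median over $i$ of the least number of eigenvalues of $C_i$ that carry more than a fraction $\tau$ of the trace. We take a fixed threshold $\tau\in(1-1/d,1)$. The alignment $\bO_{ij}$ is the orthogonal factor in the polar decomposition of $\bO_i^T\bO_j$, that is, the product of the two orthogonal factors of its SVD.

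\medskip\noindent\textbf{Sheaf Laplacian.}
Fix a kernel $K$. Put $w_{ij}=K(|x_i-x_j|/r)$ for $i\ne j$, $w_{ii}=0$, and
\[
\deg(i)=\sum_jw_{ij},\qquad a_{ij}=\frac{w_{ij}}{\deg(i)\deg(j)},\qquad \ndeg(i)=\sum_ja_{ij}.
\]
Let $\mathbf S$ have blocks $a_{ij}\bO_{ij}$, and let $\mathbf D$ be block diagonal with blocks $\ndeg(i)I$. The Sheaf Laplacian is $\Delta_n=(\kappa r^2)^{-1}(\mathbf D^{-1}\mathbf S-I)$, that is,
\begin{equation}\label{eq:lap}
(\Delta_n\f)_i=\frac1{\kappa r^2}\sum_j\frac{a_{ij}}{\ndeg(i)}\,(\bO_{ij}\f_j-\f_i).
\end{equation}

\noindent\textbf{Discretized Network.}
Sampling, the norm and the non-linearity on the sheaf are
\[
(\samp\F)_i=\bO_i^T\F(x_i),\qquad \|\f\|_n^2=\frac1n\sum_i|\f_i|^2,\qquad \sigma_n(\f)_i=\bO_i^T\tilde\sigma(\bO_i\f_i).
\]
The discretized network $\boldsymbol\Psi_u(\mathcal H,\Delta_n,\cdot)$ is \eqref{eq:tnn} with $\Delta_n$ and $\sigma_n$ in place of $\Delta$ and $\sigma$. We assume throughout that
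\begin{equation}\label{eq:scales}
r\to0,\qquad \frac{nr^{d+2}}{\log n}\to\infty,\qquad \rho=O(r),\qquad \frac{n\rho^d}{\log n}\to\infty .
\end{equation}
This holds for $r^2=\epsilon=n^{-2/(d+4)}$, with $\rho=r$ or with either of the choices $\rho^2=n^{-2/(d+2)}$ and $\rho^2=n^{-2/(d+1)}$ made in \cite{vdm}. Almost surely $\hat d=d$ for large $n$ (Lemma \ref{lem:pca}), so $\epsilon$ may equally be defined with $\hat d$.

\begin{proposition}[Consistency and Stability]\label{prop:main}
Assume \eqref{eq:scales}.
\begin{itemize}
\item[(a)] For every smooth signal $\F$, $\max_i|(\Delta_n\samp\F-\samp\Delta\F)_i|\to0$ almost surely.
\item[(b)] Almost surely, for all large $n$, $-\Delta_n$ is diagonalizable with nonnegative eigenvalues, and $\|b(-\Delta_n)\f\|_n\le2\sup|b|\,\|\f\|_n$ for every $\f$ and every bounded $b:[0,\infty)\to\R$.
\end{itemize}
\end{proposition}
\noindent\textit{Proof.} See Appendix A.1.

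\begin{theorem}\label{thm:main}
Let the sheaf be built as above, and suppose that:
\begin{itemize}
\item the radii satisfy \eqref{eq:scales};
\item the frequency responses in $\mathcal H$ are bounded and Lipschitz;
\item $\tilde\sigma$ is Lipschitz.
\end{itemize}
Then, for all square-integrable inputs $\F$ and every output $u$,
\[
\lim_{n\to\infty}\big\|\boldsymbol\Psi_u(\mathcal H,\Delta_n,\samp\F)-\samp\boldsymbol\Psi_u(\mathcal H,\Delta,\F)\big\|_n=0
\]
almost surely, and hence in probability.
\end{theorem}
\noindent\textit{Proof.} See Appendix A.2.

\medskip\noindent\textbf{Comparison with the Original Statement.}
Theorem 1 of \cite{tnn} is the case $\epsilon=n^{-2/(\hat d+4)}$, with non-amplifying filters, a differential-preserving $\tilde\sigma$ of Lipschitz constant one, and both $\F$ and $\samp\F$ bandlimited. It leaves the PCA parameters to \cite{vdm}. Two conventions need comment.

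\emph{Scale.} The weights of \cite{vdm} have $r=\epsilon^{1/2}$ and, for example, $K(t)\propto e^{-t^2}$ on $[0,1]$. The formula printed in \cite{tnn} has $r=\epsilon^{1/4}$ and $K(t)\propto e^{t^2}$. Both are covered here. However, \cite{tnn} prints the prefactor $\epsilon^{-1}$ where \eqref{eq:lap} has $(\kappa r^2)^{-1}$, and this has to be corrected for the matrix to approximate $\Delta$. By Proposition \ref{prop:main}(a), the uncorrected matrix approximates $\kappa\Delta$ if $r=\epsilon^{1/2}$, where $\kappa\le1/(2d)$, and diverges if $r=\epsilon^{1/4}$. In the first case Theorem \ref{thm:main}, applied to the responses $\hat h(\kappa\,\cdot)$, shows that the uncorrected network converges to the TNN of $\kappa\Delta$. One can also keep the prefactor $\epsilon^{-1}$ and take $r=\sqrt{\epsilon/\kappa}$, which satisfies \eqref{eq:scales}.

\emph{Non-linearity.} In \cite{tnn} the discrete network is said to use the same point-wise law as $\tilde\sigma$. Our $\sigma_n$ is that law written in the frame $\bO_i$. For a radial law $v\mapsto\beta(|v|)v$, it is the same formula applied to $\f_i$. One could instead read \cite{tnn} as applying one scalar function to each entry, in $\R^p$ and on the stalks. Under that reading a differential-preserving law is multiplication by a constant (Appendix A.3), and the discrete law is again $\sigma_n$. Both readings are therefore covered.

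\section{Conclusions}

The convergence of discretized TNNs follows from one averaging estimate, one identity for aligned frames, and a difference quotient of the frequency response. The argument does not give spectral convergence of the Sheaf Laplacian, and it shows that the network theorem does not need it. It also applies to non-bandlimited features and to laws, such as a projected ReLU, that are not differential-preserving.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:main}}

Write $P_i=P_{x_i}$ and $Q_i=\bO_i\bO_i^T$. All estimates hold almost surely as $n\to\infty$, uniformly over nodes and edges.

\begin{lemma}[Local Averages]\label{lem:avg}
Let $K$ be a kernel, and let $s=s_n$ satisfy $\delta_s:=s^2+\sqrt{\log n/(ns^d)}\to0$. Let $g=g_n$ be deterministic Borel functions on $\M\times\M$, with scalar, vector or matrix values, bounded on $\{|x-y|\le s\}$ uniformly in $n$. Then
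\[
\frac V{ns^d}\sum_{j\ne i}K\Big(\frac{|x_j-x_i|}s\Big)g(x_i,x_j)=\int_{\T_{x_i}\M}K(|z|)\,g\big(x_i,\exp_{x_i}(sz)\big)\,\dd z+O(\delta_s).
\]
\end{lemma}

\begin{proof}
Work entry by entry and condition on $x_i=x$. The summands are independent, bounded, and nonzero with probability $O(s^d)$, so their total variance is $O(ns^d)$. By Bernstein's inequality, for a large constant $c$ the sum is within $c\sqrt{ns^d\log n}$ of its mean, except with probability $O(n^{-3})$. A union bound over $i$ and the Borel--Cantelli lemma make this hold for all $i$ and all large $n$.

The mean is $(n-1)\int K(|y-x|/s)g(x,y)\dd\mu(y)$. Substitute $y=\exp_x(sz)$ with $|z|\le2$. By \eqref{eq:normal}, $V\dd\mu=s^d(1+O(s^2))\dd z$ and $|y-x|/s=|z|+O(s^2)$. Thus $K(|y-x|/s)=K(|z|)+O(s^2)$, except on a shell around $|z|=1$ of volume $O(s^2)$. Both kernels vanish where $|y-x|>s$. Finally, replacing $n-1$ by $n$ costs $O(1/n)=O(\delta_s)$.
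\end{proof}

Condition \eqref{eq:scales} gives $\delta_r=o(r)$ and $\delta_\rho=o(1)$.

\begin{lemma}[Frames]\label{lem:pca}
For large $n$ we have $\hat d=d$, and $Q_i-P_i=o(r)$.
\end{lemma}

\begin{proof}
Rescale $C_i$ by $V/(n\rho^{d+2})$ and put $\xi=(y-x)/\rho$. At $y=\exp_x(\rho z)$, \eqref{eq:normal} gives
\[
\xi\xi^T=zz^T+O(\rho),\qquad \rho^{-1}(I-P_x)\xi\xi^T=\tfrac12\II_x(z,z)z^T+O(\rho).
\]
Apply Lemma \ref{lem:avg} to these two functions, with $K_0$ and $s=\rho$. The second main term is odd in $z$, so
\[
C_i=2\kappa(K_0)P_i+o(1),\qquad (I-P_i)C_i=o(\rho).
\]
By the first estimate, $d$ eigenvalues of $C_i$ tend to $2\kappa(K_0)$ and the others to $0$. Hence $\hat d=d$ for large $n$, and $C_i\bO_i=\bO_i\Lambda_i$ with $\Lambda_i^{-1}$ bounded. By the second, $(I-P_i)\bO_i=(I-P_i)C_i\bO_i\Lambda_i^{-1}=o(\rho)$. In Frobenius norm, $\|Q_i-P_i\|^2=2d-2\operatorname{tr}(P_iQ_i)=2\|(I-P_i)\bO_i\|^2$. Since $\rho=O(r)$, the claim follows.
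\end{proof}

\begin{lemma}[Edge Formula]\label{lem:edge}
Let $\F$ be a smooth signal and $\f=\samp\F$. Whenever $|x_i-x_j|\le r$, the matrix $\bO_i^T\bO_j$ is invertible for large $n$, and
\[
\bO_{ij}\f_j-\f_i=\bO_i^TG(x_i,x_j)+o(r^2),\qquad G(x,y):=\tfrac12P_x(I+P_y)\big(\F(y)-\F(x)\big).
\]
\end{lemma}

\begin{proof}
Write $\F_i=\F(x_i)$ and $E=Q_j-Q_i$, so that $E=O(r)$ by Lemma \ref{lem:pca}. The polar decomposition is $\bO_i^T\bO_j=B\,\bO_{ij}$, with $B$ symmetric and positive semidefinite. Since $E\bO_i=-(I-Q_j)\bO_i$,
\[
I-B^2=\bO_i^T(I-Q_j)\bO_i=\bO_i^TE^2\bO_i=O(r^2).
\]
Hence $B=I+O(r^2)$, which is invertible. Put $A=\bO_i^T(Q_i+Q_j)$. Then $A\bO_j=2B\bO_{ij}$ and $A\bO_i=I+B^2$. As $Q_k\F_k=\bO_k\f_k$, we get the exact identity
\begin{equation}\label{eq:identity}
A\,(Q_j\F_j-Q_i\F_i)=2B\,(\bO_{ij}\f_j-\f_i)-(I-B)^2\f_i .
\end{equation}
The last term is $O(r^4)$. On the left we may replace $Q_k\F_k$ by $\F_k$ for $k=i,j$, because $Q_k(I-Q_k)=0$ and $\F_k=P_k\F_k$ give
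\[
A(I-Q_k)\F_k=\pm\bO_i^TE\,(P_k-Q_k)\F_k=o(r^2).
\]
Therefore $\bO_{ij}\f_j-\f_i=\frac12B^{-1}A(\F_j-\F_i)+o(r^2)$. To finish, note that $\F_j-\F_i=O(r)$ and
\[
B^{-1}A=B^{-1}\bO_i^TQ_i(I+Q_j)=\bO_i^TP_i(I+P_j)+o(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Put $N=nr^d/V$. Lemma \ref{lem:avg} with $g=1$ gives $\deg(i)=N(1+o(r))$. Consequently
\begin{equation}\label{eq:deg}
\ndeg(i)=\frac{1+o(r)}N,\qquad \frac{a_{ij}}{\ndeg(i)}=(1+o(r))\,\frac{w_{ij}}N .
\end{equation}

(a) Insert Lemma \ref{lem:edge} and \eqref{eq:deg} into \eqref{eq:lap}, using $G=O(r)$ on edges and $\sum_jw_{ij}/N=O(1)$. Then apply Lemma \ref{lem:avg} to $g=G/r$, recalling that $\delta_r=o(r)$:
\begin{equation}\label{eq:sum}
\kappa r^2(\Delta_n\samp\F)_i=\bO_i^T\sum_j\frac{w_{ij}}NG(x_i,x_j)+o(r^2)=\bO_i^T\!\int K(|z|)\,G\big(x_i,\exp_{x_i}(rz)\big)\dd z+o(r^2).
\end{equation}
Let primes denote derivatives along the geodesic $y=\exp_x(tz)$. At $t=0$ we have $G=0$ and
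\[
G'=P\F'=\nabla_z\F,\qquad G''=P(\F''+P'\F')=P(P\F')'=\nabla^2_{z,z}\F .
\]
So $G(x,\exp_x(rz))=r\nabla_z\F+\frac12r^2\nabla^2_{z,z}\F+O(r^3)$, uniformly in $x$ and $|z|\le1$. The linear term integrates to zero. By \eqref{eq:moments}, the integral in \eqref{eq:sum} equals $\kappa r^2\Delta\F(x_i)+O(r^3)$, which proves (a).

(b) The polar factor of an invertible matrix is unique, so $\bO_{ji}=\bO_{ij}^T$ on edges. Thus $\mathbf D-\mathbf S$ is symmetric, and
\[
\f^T(\mathbf D-\mathbf S)\f=\tfrac12\sum_{i,j}a_{ij}|\bO_{ij}\f_j-\f_i|^2\ge0 .
\]
Hence $H=-\mathbf D^{1/2}\Delta_n\mathbf D^{-1/2}$ is symmetric and positive semidefinite, and $b(-\Delta_n)=\mathbf D^{-1/2}b(H)\mathbf D^{1/2}$. By \eqref{eq:deg}, the condition number of $\mathbf D^{1/2}$ tends to $1$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\f^{(n)}\rightsquigarrow\F$ if $\|\f^{(n)}-\samp\F\|_n\to0$ almost surely. This relation holds for the inputs and is preserved by sums. By induction on the layers, it suffices to show that filters and non-linearities preserve it. We use that, for every signal $\G$, the strong law of large numbers gives
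\begin{equation}\label{eq:lln}
\|\samp\G\|_n^2\le\frac1n\sum_i|\G(x_i)|^2\longrightarrow\|\G\|^2\quad\text{almost surely}.
\end{equation}

\noindent\emph{Filters.} Let $\f^{(n)}\rightsquigarrow\F$, and put $R_n=\hat h(-\Delta_n)\samp-\samp\hat h(-\Delta)$. Proposition \ref{prop:main}(b) gives $\|\hat h(-\Delta_n)(\f^{(n)}-\samp\F)\|_n\to0$, so we need only show that $\|R_n\F\|_n\to0$.

Suppose first that $\Delta\phi=-\lambda\phi$. Since $\hat h$ is Lipschitz, $\hat h(t)-\hat h(\lambda)=b(t)(t-\lambda)$ with $b$ bounded. Therefore
\[
R_n\phi=b(-\Delta_n)\big(\samp\Delta\phi-\Delta_n\samp\phi\big),
\]
which tends to zero by the two parts of Proposition \ref{prop:main}. For general $\F$, let $\F^{[m]}$ be its projection onto $\phi_1,\dots,\phi_m$. By linearity $\|R_n\F^{[m]}\|_n\to0$. Proposition \ref{prop:main}(b) and \eqref{eq:lln} then give, almost surely for all $m$,
\[
\limsup_n\|R_n\F\|_n=\limsup_n\|R_n(\F-\F^{[m]})\|_n\le3\sup|\hat h|\;\|\F-\F^{[m]}\| .
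\]
Let $m\to\infty$.

\medskip\noindent\emph{Non-linearities.} Let $\f=\f^{(n)}\rightsquigarrow\F$, let $C$ be the Lipschitz constant of $\tilde\sigma$, and let $\eta=\max_i\|Q_i-P_i\|$. We have $|\bO_i\f_i-\F(x_i)|\le|\f_i-(\samp\F)_i|+\eta|\F(x_i)|$ and $\|\bO_i^T(I-P_i)\|\le\eta$. Hence
\[
|\sigma_n(\f)_i-(\samp\sigma(\F))_i|\le C|\f_i-(\samp\F)_i|+\eta\big(2C|\F(x_i)|+|\tilde\sigma(0)|\big).
\]
Since $\eta\to0$ by Lemma \ref{lem:pca}, \eqref{eq:lln} gives $\sigma_n(\f^{(n)})\rightsquigarrow\sigma(\F)$. Also $\sigma(\F)$ is square-integrable, so the induction continues. \qed

\subsection{Entrywise Non-Linearities}

This subsection is not used in the proof above. It shows that the entrywise reading of \cite{tnn} is a special case of Theorem \ref{thm:main}.

\begin{proposition}
Let $\psi:\R\to\R$ be Lipschitz. If $\tilde\sigma(v)=(\psi(v_1),\dots,\psi(v_p))$ maps every $\T_x\M$ into itself, then $\psi(t)=ct$ for a constant $c$.
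\end{proposition}

\begin{proof}
Every $\nu\in\R^p$ is normal to $\M$ at a maximizer of $x\mapsto\nu\cdot x$. In particular $\tilde\sigma(0)$ is both tangent and normal somewhere, so $\psi(0)=0$. Suppose that $\psi$ is not linear. Then
\[
\Gamma=\{c\ne0:\psi(ct)=c\psi(t)\text{ for all }t\}
\]
is a proper closed subgroup of $\R\setminus\{0\}$, so it is countable or equal to $(0,\infty)$. In either case some $\nu$ is orthogonal to no nonzero vector with entries in $\Gamma\cup\{0\}$: take $\nu$ generic in the first case and $\nu=(1,\dots,1)$ in the second. Choose $x$ at which $\nu$ is normal, and put $P=P_x$.

For almost every $v\in\T_x\M$, the derivative of $\tilde\sigma|_{\T_x\M}$ at $v$ is the restriction of a diagonal matrix, with entries $\psi'(v_k)$ for those $k$ with $P_{kk}\ne0$. This matrix is symmetric and preserves $\T_x\M$, so it commutes with $P$. Thus $P_{kl}\ne0$ implies $\psi'(v_k)=\psi'(v_l)$ for almost every $v$. Integrating along rays, by Fubini's theorem and continuity, gives $v_l\psi(v_k)=v_k\psi(v_l)$ for all $v\in\T_x\M$.

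Pick $k$ with $P_{kk}\ne0$ and put $u=Pe_k/P_{kk}$, so that $u_k=1$. Taking $v=tu$ shows that every nonzero entry of $u$ lies in $\Gamma$. But $u$ is tangent at $x$, hence orthogonal to $\nu$, a contradiction.
\end{proof}

\end{document}
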